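\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hd}{\hat{d}}

\title{\LARGE\bf Sensor placement under log-concave measurement noise:
Performance guarantees for the optimal smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
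This paper treats sensor placement for a linear system with Gaussian initial state and disturbances whose measurement noises are independent and log-concave, such as uniform quantization errors. The objective is the reduction of the mean square error (MSE) achieved by the optimal, generally nonlinear, smoother. Optimizing the usual variance-based formula can then lose an unbounded factor. We replace the noise variances by effective variances that solve a contractive fixed point equation. The resulting formula gives the prior-normalized MSE reduction within the factors $4/9$ and $8$, for every system, horizon, noise level, and sensor set. It yields a guarantee for a greedy search. It also yields a randomized search that evaluates the formula polynomially many times and has expected approximation ratio at least $1/(40\chi)$, where $\chi$ is the condition number of the prior covariance. For uniform noise, the formula gives the whole error covariance up to a factor logarithmic in the dimension, and the logarithm cannot be removed.
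\end{abstract}

\section{Introduction}
Large-scale systems are monitored through a small fraction of their possible outputs, often by inexpensive devices. The errors of such devices may be far from Gaussian. For example, a uniform quantizer with subtractive dither has an error that is exactly uniform and independent of its input \cite{Gray}. A method for choosing sensors should account for the information that these devices actually supply.

This paper concerns the choice of a given number of sensors so as to reduce the state estimation mean square error (MSE). The problem is computationally hard \cite{Ye}, and the common approaches are convex relaxation \cite{Joshi} and greedy search. The MSE reduction is not submodular, so the classical guarantee for greedy search \cite{Nemhauser} does not apply. Guarantees have instead been obtained from approximate forms of submodularity \cite{Bian,Chamon,Hashemi,Summers}. For smoothing, Kohara \emph{et al.}\ \cite{Kohara} have bounded the submodularity ratio and the curvature, and their guarantee tends to one for a white prior and weak signals. Mussmann \cite{Mussmann} has recently bounded the remaining error of greedy regression designs.

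These guarantees concern a formula in which each noise enters through its variance. For non-Gaussian noise, that formula describes only the best linear estimator, and the difference can be large. With $m$ readings of a scalar in uniform noise, the linear MSE is of order $1/m$, whereas the optimal MSE is of order $1/m^2$. One may use the Cram\'er--Rao bound as the objective instead \cite{Chepuri}, but uniform noise has infinite Fisher information. Nonlinear estimation has been analyzed for repeated scalar readings \cite{Gupta} and for independent random measurement vectors \cite{Rangan,Powell,Barbier}. Sensor placement requires estimates for arbitrary deterministic measurement vectors, which may be strongly dependent.

We provide such estimates for Gaussian states and independent log-concave measurement noises. This class contains the Gaussian, uniform, truncated Gaussian, Laplace, and exponential laws, and their convolutions. We show that the Gaussian formula becomes correct up to universal constants, for the prior-normalized MSE reduction, when the variance of each noise is replaced by an effective variance. The effective variance depends on how precisely the selected sensors together determine the measured quantity. From this we derive placement guarantees for the true MSE reduction, one of which depends only on the condition number of the prior. For uniform noise we also determine the MSE itself up to a logarithmic factor. We are not aware of earlier results of this kind for arbitrary measurement vectors.

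Three earlier ideas are used. The Fisher information of a Gaussian-smoothed noise appears in location estimation \cite{Gupta} and in the asymptotic formulas for random designs \cite{Barbier}. Our fixed point equation is modeled on that of the Lewis weights, whose contraction and monotonicity properties are studied in \cite{Cohen}. The analysis of the randomized search follows the argument for no-regret learning in valid utility games \cite{Vetta,Roughgarden}.

Section~\ref{sec:problem} states the problem and the formula, and Section~\ref{sec:prelim} develops their basic properties. The main results are proved in Section~\ref{sec:main} and compared with the existing guarantees in Section~\ref{sec:comparison}. Section~\ref{sec:conclusion} concludes the paper.

\paragraph*{Notation}
We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $h(\cdot)$ is differential entropy. The letter $K\geq1$ denotes a universal constant whose value may change between occurrences.

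\section{Sensor placement problem}\label{sec:problem}
Consider the system
\begin{equation}
 x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $y_k\in\mathbb{R}^p$, $p\geq2$, over the period $k=0,\dots,\ell-1$. The vector $\bar z=[x_0^\top\ w_0^\top\ \cdots\ w_{\ell-2}^\top]^\top$ is Gaussian with covariance $Z\succ0$, and we take its mean to be zero. The entries of $v_0,\dots,v_{\ell-1}$ are independent of each other and of $\bar z$. Each has a known log-concave density, that is, a density $\e^{-\Psi}$ with $\Psi:\mathbb{R}\to(-\infty,\infty]$ convex. These densities may differ, and need not be smooth or symmetric.

The stacked state is $\bar x=\Phi\bar z$, where $\Phi$ is block lower triangular with blocks $A^{i-j}$, $i\geq j$. The vector to be estimated, $\xi\in\mathbb{R}^N$ with $N=n\ell$, may be either $\bar x$ or $\bar z$. The first choice gives the state MSE, and the second gives the explicit objective analyzed in \cite{Kohara}. Put
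\[
 L:=\Cov[\xi]^{-1},\qquad \chi:=\lambda_{\max}(L)/\lambda_{\min}(L).
\]

The reading $r=(i,k)$ of sensor $i$ at time $k$ has the form
\[
 y_r=a_r^\top\xi+v_r .
\]
We discard readings with $a_r=0$ and assume that some reading remains. For $\cS\subseteq\cI:=\{1,\dots,p\}$, let $\cR(\cS)$ be the set of readings of the sensors in $\cS$. The optimal smoother is the conditional mean, and its error covariance is
\[
 \Sigma_\cS:=\E\Cov[\xi\mid y_r,\ r\in\cR(\cS)].
\]
With $J(\cS):=\tr\Sigma_\cS$ and a budget $1\leq s\leq p$, the problem is
\begin{equation}\label{prob}
 \max_{|\cS|\leq s} f(\cS),\qquad f(\cS):=J(\emptyset)-J(\cS).
\end{equation}
Let $\cS^*$ be an optimal solution. We also use the prior-normalized reduction $d(\cS):=\tr(I-L\Sigma_\cS)$. Since $\Sigma_\cS\preceq L^{-1}$,
\begin{equation}\label{fd}
 d(\cS)/\lambda_{\max}(L)\leq f(\cS)\leq d(\cS)/\lambda_{\min}(L).
\end{equation}

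\subsection{A fixed point formula for the objective function}
In general, $\Sigma_\cS$ has no closed form. Our substitute uses one scalar function for each noise law.

\begin{definition}
Let $v$ have a log-concave density and let $\nu$ be an independent standard Gaussian variable. For $t>0$, let $\e^{-\Psi_t}$ be the density of $Y_t:=v+\sqrt t\,\nu$, and let $F(t):=\E[\Psi_t'(Y_t)^2]$ be its Fisher information. The \emph{effective variance} of $v$ at resolution $t$ is
\[
 b(t):=1/F(t)-t .
\]
\end{definition}
\medskip

Let $b_r(\cdot)$ be the effective variance of $v_r$. We define $\hS_\cS$ by
\begin{equation}\label{fixed}
 \hS_\cS=\Big(L+\sum_{r\in\cR(\cS)}\frac{a_ra_r^\top}{b_r(t_r)}\Big)^{-1},\quad
 t_r=a_r^\top\hS_\cS a_r .
\end{equation}
Lemma~\ref{lem:fixed} below shows that this equation has a unique solution. For Gaussian noise, $b(t)$ equals the variance, and hence $\hS_\cS=\Sigma_\cS$. For uniform noise, $b(t)$ is of order $\sqrt t$ as $t\to0$. Such a sensor becomes more precise as other sensors are added.

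We call $\mu_r(\cS):=t_r/b_r(t_r)$ the \emph{leverage} of the reading $r\in\cR(\cS)$. Since $L\succ0$, it lies in $(0,1)$. The counterpart of $d$ is
\begin{equation}\label{dhat}
 \hd(\cS):=\tr(I-L\hS_\cS)=\sum_{r\in\cR(\cS)}\mu_r(\cS).
\end{equation}

\section{Effective variances and search algorithms}\label{sec:prelim}
This section collects the properties of \eqref{fixed} and describes two algorithms for maximizing $\hd$.

\subsection{Properties of the effective variance}
We use two known inequalities.

\begin{proposition}[Brascamp--Lieb \cite{BL}]\label{prop:BL}
Let $X$ have a density proportional to $\e^{-V_1-V_2}$ on an open convex set, where $V_1$ is $C^2$ with $\nabla^2V_1\succ0$ and $V_2$ is convex. For smooth $g$ with finite variance,
\[
 \Var[g(X)]\leq\E\big[(\nabla g^\top(\nabla^2V_1)^{-1}\nabla g)(X)\big].
\]
\end{proposition}

\begin{proposition}[\!\cite{Bubeck}; see also \cite{ChenKlartag}]\label{prop:skew}
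Every real log-concave variable $X$ satisfies $|\E(X-\E X)^3|\leq2\Var[X]^{3/2}$.
\end{proposition}
\medskip

The essential point of the next lemma is that the exponent $6/7$ is less than one, uniformly over all log-concave laws.

\begin{lemma}\label{lem:scalar}
For every log-concave $v$ and $t>0$, the following hold.
\begin{enumerate}
\item[(a)] $0\leq\Psi_t''<1/t$, $\E\Psi_t''(Y_t)=F(t)$, and $0<b(t)\leq\Var[v]$.
\item[(b)] $b(t)$ is nondecreasing and $b(t)/t^{6/7}$ is nonincreasing.
\item[(c)] $2\{h(Y_t)-h(v)\}\leq7t/b(t)$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof}
Differentiating the convolution gives
\begin{equation}\label{delta}
 \delta(y):=t\Psi_t''(y)=1-\Var[v\mid Y_t=y]/t .
\end{equation}
Thus $\delta<1$, and $\delta\geq0$ because convolution preserves log-concavity. Integration by parts gives $\E\delta(Y_t)=tF(t)$. Together with the Cram\'er--Rao inequality $F(t)\geq1/(\Var[v]+t)$, this proves (a).

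We next use the heat flow identities \cite{Villani}
\[
 \tfrac{d}{dt}h(Y_t)=\tfrac12F(t),\qquad F'(t)=-\E[\Psi_t''(Y_t)^2].
\]
Write $\delta$ for $\delta(Y_t)$ and put $D:=\E[\delta(1-\delta)]$. Then $b=t(1-\E\delta)/\E\delta$ and $b'=\Var[\delta]/(\E\delta)^2$. Hence
\[
 \frac{tb'(t)}{b(t)}=\frac{\Var[\delta]}{\Var[\delta]+D},
\]
and (b) follows if $\Var[\delta]\leq6D$.

By scaling $v$, we may take $t=1$. Then $-\delta'(y)$ is the third central moment of $v$ given $Y_1=y$. This conditional law is log-concave, so Proposition~\ref{prop:skew} gives $(\delta')^2\leq4(1-\delta)^3$. Apply Proposition~\ref{prop:BL} to $g=\delta^3$ and the potential $\Psi_1(y)+\varepsilon y^2/2$. Since $(g')^2/(\delta+\varepsilon)\leq36\delta^3(1-\delta)^3$, letting $\varepsilon\to0$ gives
\[
 \Var[\delta^3]\leq36\E[\delta^3(1-\delta)^3]\leq\tfrac94D .
\]
On $[0,1]$ we have $\delta(1+\delta)(1-\delta^2)\leq2\delta(1-\delta^2)<0.81$, and so $\E(\delta-\delta^3)^2\leq0.81D$. By the triangle inequality, $\Var[\delta]\leq(1.5+0.9)^2D\leq6D$.

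Finally, $F\leq1/b$ and (b) imply
\[
 \int_0^tF(x)\,dx\leq\frac1{b(t)}\int_0^t(t/x)^{6/7}dx=\frac{7t}{b(t)},
\]
which is (c).\hfill\QED

\subsection{Properties of the fixed point}
For $j\notin\cS$, let
\[
 \pi_j(\cS):=\sum_{r\in\cR(\{j\})}\mu_r(\cS\cup\{j\})
\]
be the total leverage that sensor $j$ would have after joining $\cS$. For $j\in\cS$, let $\pi_j(\cS):=0$.

\begin{lemma}\label{lem:fixed}
Equation \eqref{fixed} has a unique solution. Iterating it from any positive $(t_r)$ shrinks the largest error in $\log t_r$ by a factor of at most $6/7$ per step. As $\cS$ grows, $\hS_\cS$, $t_r$, and $\mu_r$ do not increase, and $\hd$ does not decrease. For all $\Omega,\cS\subseteq\cI$,
\begin{equation}\label{cover}
 \hd(\Omega)\leq\hd(\cS)+\sum_{j\in\Omega}\pi_j(\cS).
\end{equation}
\end{lemma}

\paragraph*{Proof}
For a positive vector $t$ indexed by $\cR(\cI)$, define
\[
 [T_\cS(t)]_r:=a_r^\top\Big(L+\sum_{r'\in\cR(\cS)}\frac{a_{r'}a_{r'}^\top}{b_{r'}(t_{r'})}\Big)^{-1}a_r .
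\]
By Lemma~\ref{lem:scalar}(b), $T_\cS$ preserves the componentwise order, and $T_\cS(\lambda t)\leq\lambda^{6/7}T_\cS(t)$ for $\lambda\geq1$. It is therefore a $6/7$-contraction in the complete metric $\max_r|\log(t_r/t_r')|$. This proves the first two claims.

If $\cS\subseteq\cS'$, then $T_{\cS'}\leq T_\cS$. The iterates of $T_{\cS'}$ started at the fixed point of $T_\cS$ thus decrease, so $t_r$ does not increase. The other monotonicity claims follow because $b_r(t)$ and $t/b_r(t)$ are nondecreasing.

For \eqref{cover}, start from $\hd(\Omega)\leq\hd(\Omega\cup\cS)$ and expand the right-hand side by \eqref{dhat}. The readings of $\cS$ contribute at most $\hd(\cS)$, and those of each $j\in\Omega\setminus\cS$ contribute at most $\pi_j(\cS)$.\hfill\QED

\subsection{Search algorithms}
The greedy search starts from $\emptyset$ and adds, $s$ times, a sensor that increases $\hd$ the most. We denote its output by $\cS^{\rm g}$. Algorithm~\ref{alg} instead samples complete placements, and raises the probability of sensors that would have had a large leverage. It solves \eqref{fixed} $O(ps^2\log p)$ times.

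\begin{algorithm}[tb]
\caption{A randomized search for Problem \eqref{prob}}\label{alg}
\begin{algorithmic}
\Require $L$, $\{a_r\}$, $\{b_r(\cdot)\}$, $s$
\State $M\leftarrow\lceil50s^2\log p\rceil$,\quad $R\leftarrow\max_j\hd(\{j\})$
\State $\eta\leftarrow R^{-1}\sqrt{8(\log p)/M}$,\quad $q_1\leftarrow$ uniform law on $\cI$
\For{$m=1,\dots,M$}
 \State Draw $j_1,\dots,j_s$ independently from $q_m$
 \State $\cS_m^-\leftarrow\{j_1,\dots,j_{s-1}\}$,\quad $\cS_m\leftarrow\cS_m^-\cup\{j_s\}$
 \State $q_{m+1}(j)\propto q_m(j)\exp(\eta\,\pi_j(\cS_m^-))$ for $j\in\cI$
\EndFor
\Ensure $\cS^{\rm r}\leftarrow$ a set $\cS_m$ with the largest $\hd(\cS_m)$
\end{algorithmic}
\end{algorithm}

We state the guarantees for exact solutions of \eqref{fixed}. By Lemma~\ref{lem:fixed}, the number of iterations needed for a given relative accuracy is logarithmic in its inverse. Each iteration requires one matrix inversion and evaluations of the scalar functions $b_r$.

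\section{Performance analysis for the optimal smoother}\label{sec:main}
We now state the main theorem. The assumptions of Section~\ref{sec:problem} are in force throughout.

\begin{theorem}\label{th:main}
For every $\cS\subseteq\cI$,
\[
 \tfrac49\,\hd(\cS)\leq d(\cS)\leq8\,\hd(\cS).
\]
\end{theorem}
\medskip

The constants do not depend on the system, the horizon, or the noise laws. The theorem gives the following guarantees for the true MSE reduction.

\begin{corollary}\label{cor}
Let $\hat\gamma:=\lambda_{\min}(L^{1/2}\hS_\cI L^{1/2})$. For Problem~\eqref{prob},
\begin{align}
 f(\cS^{\rm g})&\geq\frac{1-\e^{-\hat\gamma}}{18\chi}\,f(\cS^*),\label{greedy}\\
 \E f(\cS^{\rm r})&\geq\frac1{40\chi}\,f(\cS^*).\label{random}
\end{align}
\end{corollary}
\medskip

The coefficient in \eqref{random} involves neither the sensors nor their noises. For $\xi=\bar z$ and $Z=\sigma_z^2I$, which is the setting of the numerical study in \cite{Kohara}, it equals $1/40$ for all $A$, $C$, and $\ell$. For $\xi=\bar x$, we have $\|\Phi^{-1}\|\leq1+\|A\|$ and $\|\Phi\|\leq\sum_k\|A^k\|$. Hence $\chi$ is bounded independently of $\ell$ when $A$ is Schur stable and the condition number of $Z$ is bounded.

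As noted in \cite{Kohara}, an estimate of the reduction may say little about the remaining error. For uniform noise we can estimate the latter in every direction, with no dependence on $\chi$.

\begin{theorem}\label{th:uniform}
Suppose that each $v_r$ is uniform on an interval. For every $\cS\subseteq\cI$,
\[
 \frac{\hS_\cS}{K\log(2+\hd(\cS))}\preceq\Sigma_\cS\preceq K\hS_\cS .
\]
In particular, since $\hd\leq N$, the number $\tr\hS_\cS$ gives $J(\cS)$ within a factor $K\log(2+N)$.
\end{theorem}

\subsection{General log-concave noise}
In the proofs of the two theorems, we fix $\cS$ and omit it from the notation. Sums over $r$ range over $\cR(\cS)$, and $b_r$ stands for $b_r(t_r)$.

\paragraph*{Proof of Theorem~\ref{th:main}}
The proof has two steps. We obtain the lower bound by degrading the readings, and the upper bound by supplying additional ones.

First, add to each reading an independent Gaussian noise of variance $t_r$. This can only increase the error covariance. Let $\tilde v_r$ be the total noise, $\e^{-\Psi_r}$ its density, and $\tilde y_r$ the new reading. The negative log-density of the posterior has Hessian
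$L+\sum_r\Psi_r''(\tilde y_r-a_r^\top\xi)a_ra_r^\top$.
Apply Proposition~\ref{prop:BL} to linear functions and average over $\tilde y$. We obtain
\begin{equation}\label{BLavg}
 \Sigma\preceq\E[H^{-1}],\qquad H:=L+\sum_r\tau_ra_ra_r^\top,
\end{equation}
where the variables $\tau_r:=\Psi_r''(\tilde v_r)$ are independent. By Lemma~\ref{lem:scalar}(a),
\[
 0\leq\tau_r\leq1/t_r,\qquad \E\tau_r=1/(b_r+t_r)\leq1/b_r .
\]

Put $H_r:=H-\tau_ra_ra_r^\top$ and $g_r:=a_r^\top H_r^{-1}a_r$. By \eqref{BLavg} and the Sherman--Morrison formula,
\[
 d\geq\E\tr(I-LH^{-1})=\sum_r\E\frac{\tau_r}{\tau_r+1/g_r}.
\]
We have $1/g_r=\min\{u^\top H_ru:a_r^\top u=1\}$ and $\E H_r\preceq\hS^{-1}-a_ra_r^\top/b_r$. The choice $u=\hS a_r/t_r$ therefore gives $\E[1/g_r]\leq(1-\mu_r)/t_r$. Since $g_r$ is independent of $\tau_r$, Jensen's inequality yields
\begin{align*}
 \E\frac{\tau_r}{\tau_r+1/g_r}
 &\geq\frac{\E\tau_r}{1/t_r+\E[1/g_r]}\\
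 &\geq\frac{\mu_r}{(1+\mu_r)(2-\mu_r)}\geq\frac49\mu_r .
\end{align*}
Summing over $r$ proves the lower bound.

In the second step, we give the smoother the original readings $y$ together with readings $y_r'=a_r^\top\xi+v_r'$, where the $v_r'$ are independent Gaussian noises of variances $b_r$. Given $y'$, the vector $\xi$ is Gaussian with covariance $\hS$. The matrix $\Sigma':=\E\Cov[\xi\mid y,y']$ satisfies $\Sigma'\preceq\Sigma$ and $\Sigma'\preceq\hS$. Using $L\preceq\hS^{-1}$ and $1-x\leq-\log x$, we have
\begin{align*}
 d-\hd&\leq\tr[L(\hS-\Sigma')]\leq\tr(I-\hS^{-1}\Sigma')\\
 &\leq\log\det\hS-\log\det\Sigma'\\
 &\leq2\{h(\xi\mid y')-h(\xi\mid y,y')\}.
\end{align*}
The last step holds because the Gaussian law maximizes entropy for a given covariance, and $\log\det$ is concave.

The expression in braces is the mutual information of $\xi$ and $y$ given $y'$. It equals $h(y\mid y')-\sum_rh(v_r)$, which is at most $\sum_r\{h(y_r\mid y')-h(v_r)\}$. Given $y'$, the variable $a_r^\top\xi$ is Gaussian with variance $t_r$. Lemma~\ref{lem:scalar}(c) now gives $d-\hd\leq7\sum_r\mu_r=7\hd$.\hfill\QED

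\paragraph*{Proof of Corollary~\ref{cor}}
Let $\hd^*:=\max_{|\Omega|\leq s}\hd(\Omega)$. By Theorem~\ref{th:main} and \eqref{fd}, every $\cS$ satisfies
\begin{equation}\label{transfer}
 f(\cS)\geq\frac{\hd(\cS)}{18\chi\,\hd^*}\,f(\cS^*).
\end{equation}

Consider first the greedy search. For $j\notin\cS$ and $\cS'=\cS\cup\{j\}$, we have $L\succeq\hat\gamma\hS_\cI^{-1}\succeq\hat\gamma\hS_\cS^{-1}$, and hence
\begin{align*}
 \hd(\cS')-\hd(\cS)&\geq\hat\gamma\tr[\hS_\cS^{-1}(\hS_\cS-\hS_{\cS'})]\\
 &=\hat\gamma\tr[(\hS_{\cS'}^{-1}-\hS_\cS^{-1})\hS_{\cS'}]\geq\hat\gamma\,\pi_j(\cS).
\end{align*}
The last inequality holds because the weights $1/b_r(t_r)$ of the old readings do not decrease. By \eqref{cover}, each greedy step closes at least a fraction $\hat\gamma/s$ of the gap $\hd^*-\hd(\cS)$. Thus $\hd(\cS^{\rm g})\geq(1-\e^{-\hat\gamma})\hd^*$, and \eqref{greedy} follows from \eqref{transfer}.

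For Algorithm~\ref{alg}, Lemma~\ref{lem:fixed} gives $0\leq\pi_j\leq R\leq\hd^*$. The regret bound for exponential weights \cite[Theorem~2.2]{CBL} states that, for every sequence of rewards in $[0,R]$,
\[
 \sum_{m,j}q_m(j)\pi_j(\cS_m^-)\geq\max_j\sum_m\pi_j(\cS_m^-)-R\sqrt{\tfrac{M\log p}{2}}.
\]
Multiply by $s$. By \eqref{cover}, the monotonicity of $\hd$, and the choice of $M$, we obtain
\begin{equation}\label{regret}
 s\sum_{m,j}q_m(j)\pi_j(\cS_m^-)\geq\tfrac9{10}M\hd^*-\sum_m\hd(\cS_m).
\end{equation}

Condition on the rounds before $m$. The draws $j_1,\dots,j_s$ are independent with law $q_m$, so
\[
 s\E\sum_jq_m(j)\pi_j(\cS_m^-)=\E\sum_{k=1}^s\pi_{j_k}(\{j_i:i\neq k\}).
\]
In the last sum, a sensor drawn once contributes its total leverage in $\cS_m$, and a sensor drawn more than once contributes zero. The sum is thus at most $\hd(\cS_m)$. Taking expectations in \eqref{regret} gives $\E\hd(\cS^{\rm r})\geq\frac9{20}\hd^*$, and \eqref{transfer} gives \eqref{random}.\hfill\QED

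\subsection{Uniform noise}
Before proving Theorem~\ref{th:uniform}, we evaluate the effect of a jump in the density.

\begin{lemma}\label{lem:edge}
Let $v$ have a log-concave density supported on a bounded interval and bounded away from zero there. Then $F(t)\geq c/\sqrt t$ for $0<t\leq1$, where $c>0$ depends only on the density. If $v$ is uniform on $[-1,1]$, then
\begin{equation}\label{edge}
 \sqrt t/K\leq b(t)\leq K\sqrt t,\qquad0<t\leq1 .
\end{equation}
\end{lemma}

\paragraph*{Proof}
Let $y_+$ be the right endpoint and put $\psi(y):=\max(y-y_+,0)$. Then $\E\psi'(Y_t)$ is at least a constant times $t^{1/2}$, and $\E\psi(Y_t)^2$ is at most a constant times $t^{3/2}$. The inequality $F\geq(\E\psi')^2/\E\psi^2$ proves the first claim and the upper bound in \eqref{edge}.

For uniform $v$, let $q$ be the density of $Y_t$, and let $\varphi$ and $Q$ be the standard Gaussian density and tail function. For $y\geq0$, $t\leq1$, and $z=(y-1)/\sqrt t$,
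\[
 q(y)=\tfrac12\{Q(z)-Q(z+2/\sqrt t)\}\geq\tfrac14Q(z),
\]
and $|q'(y)|\leq\varphi(z)/(2\sqrt t)$. Hence $F(t)\leq2t^{-1/2}\int\varphi^2/Q$, and the integral is finite. This gives the lower bound in \eqref{edge} for small $t$. The monotonicity of $b$ extends it to $(0,1]$.\hfill\QED

\paragraph*{Proof of Theorem~\ref{th:uniform}}
Shifting and scaling a reading changes neither $\Sigma$ nor $\hS$, so we take every $v_r$ uniform on $[-1,1]$. Since $t_r<b_r\leq1/3$, the estimate \eqref{edge} applies at $t_r$. The proof has three steps.

\emph{Step 1: the upper bound.}
We refine the degradation used for \eqref{BLavg}. First add to each reading an independent noise that equals $1$ or $-1$ with probability $1/4$ each, and is otherwise uniform on $[-1,1]$. The total noise has density $(3-|x|)/8$ on $[-2,2]$. It still has jumps at the endpoints, and its negative logarithm is $1/9$-strongly convex.

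Next, independently for each $r$, draw an integer $k\geq0$ with probability proportional to $2^{-k/2}$ and reveal it to the smoother. Add Gaussian noise of standard deviation $\sigma_r:=\min(1,2^k\sqrt{t_r})$. Inequality \eqref{BLavg} holds for these readings too. Given $\sigma_r$, the new $\tau_r$ satisfies
\[
 \frac1{10}\leq\frac1{9+\sigma_r^2}\leq\tau_r\leq\frac1{\sigma_r^2},\qquad
 \E[\tau_r\mid\sigma_r]\geq\frac{c_0}{\sigma_r},
\]
with a universal $c_0\in(0,1/2]$. Here we used \eqref{delta}, Proposition~\ref{prop:BL} for the conditional variance in \eqref{delta}, and Lemma~\ref{lem:edge}.

In particular, $\tau_r\geq1/20+\tau_r/2$. The matrix inverse is convex and decreasing. Its expectation can therefore only increase if, given $\sigma_r$, we replace $\tau_r/2$ by a variable $\omega_r$ equal to $1/(2\sigma_r^2)$ with probability $c_0\sigma_r$ and to zero otherwise. Thus $\Sigma\preceq\Gamma:=\E G$, where
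\[
 G:=\Big(L+\sum_r\big(\tfrac1{20}+\omega_r\big)a_ra_r^\top\Big)^{-1}
\]
and the $\omega_r$ are independent. Let $\kappa$ be the least number with $\Gamma\preceq\kappa\hS$. It remains to bound $\kappa$.

Let $G_r$ be $G$ with $\omega_r$ set to zero, and put $g_r:=a_r^\top G_ra_r$. Then $g_r\leq20$ and $Ga_r=G_ra_r/(1+\omega_rg_r)$. Since $\omega_r=0$ with probability at least $1/2$,
\begin{equation}\label{meang}
 \E g_r\leq2a_r^\top\Gamma a_r\leq2\kappa t_r .
\end{equation}
For $0<g\leq20$, define $\alpha_r(g):=\E[\omega_r/(1+\omega_rg)^2]$. Consider the least $k\geq0$ with $2^k\sqrt{t_r}\geq\min(1,\sqrt g)$. For this $k$, we have $\omega_rg\leq10$ and $2^k\leq2(1+g/t_r)^{1/2}$. Keeping only its contribution to $\alpha_r$ and using \eqref{edge}, we find
\[
 1/\alpha_r(g)\leq K2^{3k/2}\sqrt{t_r}\leq Kb_r(1+g/t_r)^{3/4}.
\]
By \eqref{meang} and Jensen's inequality, $\E[1/\alpha_r(g_r)]\leq\beta b_r$, where $\beta:=K(1+2\kappa)^{3/4}\geq1$.

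For a vector $\theta$, put $X_r:=\theta^\top G_ra_r$. The identity $G=GG^{-1}G$ and Jensen's inequality give
\[
 \theta^\top\Gamma\theta\geq\theta^\top\Gamma L\Gamma\theta+\sum_r\E[\alpha_r(g_r)X_r^2].
\]
By the Cauchy--Schwarz inequality,
\[
 (\theta^\top\Gamma a_r)^2\leq(\E|X_r|)^2\leq\beta b_r\E[\alpha_r(g_r)X_r^2].
\]
Hence $\Gamma\succeq\beta^{-1}\Gamma\hS^{-1}\Gamma$, that is, $\Gamma\preceq\beta\hS$. We conclude that $\kappa\leq K(1+2\kappa)^{3/4}$, so $\kappa$ is bounded by a universal constant.

\emph{Step 2: a lower bound in terms of a random matrix.}
In this step and the next, put $\tau(v):=(1-v^2)^{-2}$ and $H:=L+\sum_r\tau(v_r)a_ra_r^\top$. We claim that
\begin{equation}\label{dikin}
 \Sigma\succeq\tfrac1{16}\E[H^{-1}].
\end{equation}
We use a Cram\'er--Rao argument with a nonconstant vector field, in the spirit of \cite{BBN}.

Fix $y$, and let $\E_y$ denote the posterior expectation. The posterior is the Gaussian prior restricted to the polyhedron on which all $v_r=y_r-a_r^\top\xi$ lie in $[-1,1]$. For a fixed $\theta$, consider the field $u(\xi):=H^{-1}\theta$.

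For almost every $y$, the vectors $a_r$ of the constraints active at any boundary point are linearly independent. Near such a point, write $H=H_0+A_0^\top D^{-1}A_0$, where $A_0$ collects the active rows and $D$ is diagonal with entries $(1-v_r^2)^2$. The Woodbury formula shows that $H^{-1}$ extends smoothly to the boundary, and that
\[
 A_0H^{-1}=D(D+A_0H_0^{-1}A_0^\top)^{-1}A_0H_0^{-1}.
\]
Thus $u$ is tangent to each facet. Since the facets are flat, so is $(\nabla u)u$. Moreover, $u$ and its derivatives are bounded, because they depend only on the vector $(v_r)$, which ranges over a compact set. The following integrations by parts therefore have no boundary terms. With $W:=\xi^\top Lu-\operatorname{div}u$,
\begin{align*}
 \E_y[\theta^\top(\xi-\E_y\xi)W]&=\E_y[\theta^\top u],\\
 \E_y[W^2]&=\E_y\big[u^\top Lu+\tr\{(\nabla u)^2\}\big].
\end{align*}

Differentiation gives $\nabla u=H^{-1}\sum_r\tau'(v_r)(a_r^\top u)a_ra_r^\top$. Let $B$ have the rows $\sqrt{\tau(v_r)}\,a_r^\top H^{-1/2}$, so that $\|B\|\leq1$. Let $\Lambda$ be diagonal with entries $(a_r^\top u)\tau'(v_r)/\tau(v_r)$. Since $(\tau'/\tau)^2\leq16\tau$,
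\[
 \tr\{(\nabla u)^2\}=\|B^\top\Lambda B\|_F^2\leq16\sum_r\tau(v_r)(a_r^\top u)^2 .
\]
It follows that $\E_y[W^2]\leq16\E_y[u^\top Hu]=16\E_y[\theta^\top u]$. The Cauchy--Schwarz inequality gives $\Var[\theta^\top\xi\mid y]\geq\E_y[\theta^\top H^{-1}\theta]/16$. Averaging over $y$ proves \eqref{dikin}.

\emph{Step 3: evaluation of the random matrix.}
Change coordinates so that $\hS=I$, and write $a_r=\sqrt{t_r}\,n_r$ with $\|n_r\|=1$. Then $L\preceq I$ and $U:=\sum_r\mu_rn_rn_r^\top\preceq I$. By \eqref{edge}, $\sqrt{t_r}\leq K\mu_r$.

For each $r$, take an independent Poisson process of rate $\mu_r$ on $(0,\infty)$, and let $\epsilon_r$ be its first point. Since $1-|v_r|$ is uniform on $[0,1]$, we may set $1-|v_r|=1-\e^{-\mu_r\epsilon_r}$. The inequality $1/(1-\e^{-x})\leq1+1/x$ gives $t_r\tau(v_r)\leq K(\mu_r+\epsilon_r^{-2})$. Hence
\[
 H\preceq KH',\qquad H':=I+\sum_{(\epsilon,r)}\epsilon^{-2}n_rn_r^\top,
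\]
where the sum is over all points of all the processes.

For a unit vector $\theta$, we construct a vector $u$ close to $\theta$ with $u^\top H'u$ small. The construction uses random projections, as in the randomized Kaczmarz method \cite{SV}. Put $P_r:=I-n_rn_r^\top$. Let $\Pi_{x,x'}$ be the product of the $P_r$ over the points $(\epsilon,r)$ with $x<\epsilon<x'$, ordered with smaller $\epsilon$ on the left. This matrix is a contraction with mean $\e^{-(x'-x)U}$. Therefore, for fixed $w$,
\begin{equation}\label{move}
 \E\|(\Pi_{x,x'}-I)w\|^2\leq2(x'-x)\|w\|^2 .
\end{equation}

Set $\epsilon_+:=1/80$, $\epsilon_-:=\epsilon_+/(1+\hd)$, and $u:=\Pi_{0,\epsilon_+}\theta$. By \eqref{move}, $\theta^\top u\geq1/2$ except with probability at most $1/10$. A point below $\epsilon_-$ exists with probability at most $\epsilon_-\hd\leq1/80$. The points above $\epsilon_+$ are independent of $u$, and their expected contribution to $u^\top H'u$ is at most $80$.

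By the Mecke formula for Poisson processes \cite{Last}, the expected contribution of the points in $(\epsilon_-,\epsilon_+)$ equals
\begin{equation}\label{mecke}
 \int_{\epsilon_-}^{\epsilon_+}\sum_r\mu_r
 \E\big(n_r^\top\Pi_{0,\epsilon}P_r\Pi_{\epsilon,\epsilon_+}\theta\big)^2\,\frac{d\epsilon}{\epsilon^2}.
\end{equation}
The matrix $\Delta:=\Pi_{0,\epsilon}-I$ and the vector $w:=\Pi_{\epsilon,\epsilon_+}\theta$ are independent. Since $n_r^\top P_r=0$, the quantity in parentheses is
\[
 n_r^\top\Delta w-(n_r^\top\Delta n_r)(n_r^\top w).
\]
By $U\preceq I$ and \eqref{move}, the sum in \eqref{mecke} is at most
\[
 2\E\|\Delta w\|^2+2\sum_r\mu_r\E\|\Delta n_r\|^2\,\E(n_r^\top w)^2\leq8\epsilon .
\]
Thus \eqref{mecke} is at most $8\log(1+\hd)$.

By Markov's inequality, with probability at least $1/2$ we have both $\theta^\top u\geq1/2$ and $u^\top H'u\leq K\log(2+\hd)$. Finally, $\theta^\top H'^{-1}\theta\geq(\theta^\top u)^2/(u^\top H'u)$. Together with \eqref{dikin}, this proves the lower bound.\hfill\QED

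\section{Evaluation of the derived guarantees}\label{sec:comparison}
We now compare Corollary~\ref{cor} with the existing guarantee and examine the sharpness of Theorem~\ref{th:uniform}. Let $U_\cS:=\sum_{r\in\cR(\cS)}a_ra_r^\top/\Var[v_r]$. The MSE reduction of the best linear smoother is
\[
 f_{\rm lin}(\cS):=\tr[L^{-1}-(L+U_\cS)^{-1}],
\]
and it equals $f$ for Gaussian noise.

\begin{proposition}[\!\cite{Kohara}]\label{prop:kohara}
Let $\underline\gamma:=\lambda_{\min}(L)/\lambda_{\max}(L+U_\cI)$ and $\overline\alpha:=1-\underline\gamma^2$. The greedy search applied to $f_{\rm lin}$ attains at least the fraction $(1-\e^{-\overline\alpha\underline\gamma})/\overline\alpha$ of its optimum.
\end{proposition}
\medskip

For Gaussian noise and $\chi=1$, we have $\hat\gamma=\underline\gamma$. Thus \eqref{greedy} extends the order of this guarantee to log-concave noise. Both coefficients tend to zero as the noise vanishes, whereas that of \eqref{random} does not. For Gaussian noise and weak signals, Proposition~\ref{prop:kohara} has the better constant.

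One may ask whether the placement obtained from $f_{\rm lin}$ is already good for non-Gaussian noise. It need not be, even when all the noises have the same law.

\begin{proposition}\label{prop:fail}
There are instances with $L=I$ and identically distributed uniform noises for which, as $s\to\infty$, the coefficient in Proposition~\ref{prop:kohara} tends to one, while the greedy solution for $f_{\rm lin}$ attains only a fraction $O(s^{-1/4})$ of $f(\cS^*)$.
\end{proposition}

\paragraph*{Proof}
Take $\ell=1$, $\xi=(\xi_0,\dots,\xi_s)$, $a:=s^{-3/4}$, and noises uniform on $[-1,1]$. There are $2s$ sensors. The first $s$ all measure $a\xi_0$, and the others measure $a\xi_j/2$ for $j=1,\dots,s$. Since $\lambda_{\max}(U_\cI)=3/\sqrt s$, we have $\underline\gamma\to1$.

For $s>9$, the increment of $f_{\rm lin}$ from a sensor of the first kind is always at least $3a^2/(1+3/\sqrt s)^2>3a^2/4$. The increment from a sensor of the second kind is less than $3a^2/4$. The greedy search therefore selects the first $s$ sensors. They observe only $\xi_0$, so their value of $f$ is at most $1$. By \eqref{delta} and Lemma~\ref{lem:edge}, the other $s$ sensors have the value $s(a^2/4)F(a^2/4)\geq s^{1/4}/K$.\hfill\QED
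\medskip

In this example, the greedy solution maximizes $f_{\rm lin}$ exactly. The loss comes from the objective function, so a better search for $f_{\rm lin}$ cannot remove it. On the same instances, Algorithm~\ref{alg} has expected ratio at least $1/40$.

We next show that the logarithm in Theorem~\ref{th:uniform} is necessary.

\begin{proposition}
For each $m\geq2$, there is an instance with uniform noise and $N=m+1$ in which one coordinate $\xi_0$ satisfies $[\hS_\cI]_{0,0}\geq1/K$ and $[\Sigma_\cI]_{0,0}\leq K/\log m$.
\end{proposition}

\paragraph*{Proof}
Take $\ell=1$ and $L=I$. Let $2m$ sensors measure $\xi_j\pm\xi_0/\sqrt m$, $j=1,\dots,m$, in noise uniform on $[-1,1]$. By symmetry and uniqueness, all $t_r$ have a common value $t$, and $\hS_\cI=(1+2/b(t))^{-1}I$. Hence $t\geq b(t)/3$. With \eqref{edge}, this bounds $t$ and $b(t)$ below by a universal constant, which gives the first claim.

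The differences of the paired readings equal $2\xi_0/\sqrt m$ plus independent noises with density $(2-|x|)/4$ on $[-2,2]$. Using only these differences, Proposition~\ref{prop:BL} gives
\[
 [\Sigma_\cI]_{0,0}\leq\E\Big(1+\frac4m\sum_{j=1}^m\zeta_j^{-2}\Big)^{-1},
\]
where the $\zeta_j$ are independent with density $x/2$ on $[0,2]$. The variables $\min(\zeta_j^{-2},\sqrt m)$ have a mean $\rho\geq(\log m)/8$ and a variance at most $\rho\sqrt m$. By Chebyshev's inequality, their average is below $\rho/2$ with probability at most $4/(\rho\sqrt m)$. The expectation is thus at most $K/\log m$.\hfill\QED
\medskip

If $\xi_0$ is rescaled so that it dominates the trace, the same logarithmic gap appears between $J(\cI)$ and $\tr\hS_\cI$.

\section{Conclusion}\label{sec:conclusion}
We have studied sensor placement for the optimal smoother of a Gaussian state observed in independent log-concave noise. A fixed point formula has been shown to give the prior-normalized MSE reduction within universal constants. It leads to a guarantee for greedy search, and to a randomized search whose expected approximation ratio depends only on the condition number of the prior. For uniform noise, the formula gives the error covariance within a logarithmic factor whose order is sharp.

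The placement guarantees concern the MSE reduction rather than the remaining MSE, and their constants have not been optimized. We do not know whether Theorem~\ref{th:uniform} holds for every log-concave noise, or whether Theorem~\ref{th:main} extends to non-Gaussian process disturbances.

\end{document}
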